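# Minimax estimation of conditional VaR and expected shortfall in smooth nonseparable models

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C14, C22, G32

**Keywords:** Double kernel; Expected shortfall; Minimax rate; Nonseparable model; Random coefficients; Value-at-risk

## Abstract

We estimate conditional value-at-risk (VaR) and expected shortfall (ES), at a fixed level and a fixed value of $d$ covariates, when the loss is generated as $Y=m(X,U)$. The disturbance $U$ may have any dimension, and no monotonicity is imposed. The curves $m(\cdot,u)$ have smoothness $s\ge1$, with derivatives that grow at most linearly in the level of the curve. The conditional density is bounded, bounded away from zero near the VaR, and of smoothness $r\ge0$ in the loss direction. For $\alpha$-mixing time series, under moment, mixing-rate and local design conditions, the minimax rates in probability are $n^{-\beta_1}$ for VaR and $n^{-\beta_2}$ for ES, where
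$$\beta_\kappa=\min\Big\{\frac{s}{2s+d},\ \frac{r+\kappa}{2r+d+1}\Big\}.$$
Thus VaR with one covariate, and ES with up to three, can be estimated as fast as an $s$-smooth conditional mean, even if the density is discontinuous and the VaR curve has a corner. A multiscale double kernel estimator attains both rates, at interior and boundary points. When $s>r+\kappa$, every covariate-weighted average of one fixed transformation of the losses estimates the underlying survival function ($\kappa=1$) or stop-loss function ($\kappa=2$) more slowly, by a power of $n$, in the worst case. A data-driven version adapts to $s$ and $r$ in a known bounded range at a logarithmic cost.

## 1. Introduction

Value-at-risk (VaR) is an upper quantile of a loss distribution, and expected shortfall (ES) is the mean loss beyond that quantile. ES is coherent in the sense of Artzner et al. (1999), while VaR is not. Both depend on recent returns, on market conditions and on the positions held. They therefore have to be estimated conditionally on covariates, usually from a single time series and preferably without a parametric model.

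Scaillet (2005) gave a kernel estimator for this purpose. Cai and Wang (2008) combined the reweighting of Hall et al. (1999) and Cai (2002) with the double kernel method of Fan et al. (1996) and Yu and Jones (1998), which smooths in both the covariate and the loss. With one covariate they obtained the rate $n^{-2/5}$ for conditional VaR and ES. Later contributions include Kato (2012) and Olma (2021). In this theory, smoothing in the loss direction has no first-order benefit; see also Chen (2008).

These results assume that a reduced-form object is smooth in the covariates. As Remark 5 of Cai and Wang (2008) explains, inversion methods approximate the conditional distribution function, while quantile regression (Chaudhuri, 1991) approximates the VaR curve. Minimax results for conditional distributions also impose smoothness on the conditional law itself (Schmidt-Hieber and Zamolodtchikov, 2024; Tang and Yang, 2025; Kunkel et al., 2026).

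A financial model usually supplies a different kind of smoothness. It writes the loss as
$$Y_t=m(X_t,U_t), \tag{1}$$
and says that the loss *in each scenario* $u$ responds smoothly to the covariates. The loss of a changing portfolio, for example, is linear in the portfolio weights in every scenario. If $U_t$ is scalar, independent of $X_t$, and enters monotonically, the curves $m(\cdot,u)$ are the quantile curves (Matzkin, 2003). With several sources of risk the curves cross, which is the setting of Hoderlein and Mammen (2007). Then neither the distribution function nor the VaR curve need be differentiable, even when $m$ is linear. This paper asks how accurately conditional risk can be estimated in that situation.

There are three contributions. The first is the exact pointwise minimax rate, displayed in the abstract, under the smoothness, moment, mixing and design conditions of Section 3. The second exponent in $\beta_\kappa$ can be written as
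$$\frac{r+\kappa}{2(r+\kappa)+d-(2\kappa-1)}.$$
This is the classical exponent for smoothness $r+\kappa$ (Stone, 1980), with **one covariate removed for VaR and three removed for ES**. When no covariates remain, the roughness of the conditional law costs nothing.

The second contribution shows that smoothing in the loss direction can improve the rate of convergence. Our estimator couples many loss bandwidths to many covariate bandwidths. For the survival and stop-loss functions, and $s>r+\kappa$, we prove that no average using one set of covariate weights and one transformation of the loss can match it. This holds even in linear random coefficient models. The third contribution is a bandwidth selector that needs only an upper bound on $s$ and $r$ and an interval containing the VaR.

The construction uses several existing ideas. Linear random coefficient models are Radon transform problems (Beran et al., 1996; Hoderlein et al., 2010); those papers estimate the distribution of the coefficients under smoothness conditions on it. In tomography it is known that the angular frequencies of a Radon transform are essentially bounded by a multiple of the radial frequency (Rattey and Lindgren, 1981). Lemma 1 below is a local, nonlinear counterpart of this fact. The telescoping form of the estimator resembles multilevel Monte Carlo (Giles, 2008).

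The closest statistical work is Tang and Yang (2025), who also treat the scales of the response separately. For a scalar response and a conditional density of smoothness $r$ in both arguments, their rate in a Hölder integral probability metric of order $\kappa$ is, up to logarithms,
$$n^{-r/(2r+d)}+n^{-(r+\kappa)/(2r+d+1)}.$$
The first term dominates, and the bound does not tend to zero when $r=0$. For the risk measures studied here, the structure (1) replaces that term by $n^{-s/(2s+d)}$, however rough the density is.

Section 2 constructs the estimators, and Section 3 states their properties and the lower bounds. Section 4 treats bandwidth selection and gives examples. The theorems are proved in Section 5 and the lemmas in the Appendix.

## 2. Nonparametric estimating procedures

We observe $Z_t=(X_t,Y_t)\in\mathbb R^d\times\mathbb R$, $1\le t\le n$, from a strictly stationary process. After a translation, the covariate value of interest is the origin. Let $\mathbb B$ be the closed unit ball in $\mathbb R^d$, and let $f(y\mid z)$ be the density of $Y_t$ given $X_t=z$. Put $\rho_1(t)=1\{t>0\}$ and $\rho_2(t)=\max(t,0)$, and define
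$$T_\kappa(y)=\int\rho_\kappa(y'-y)f(y'\mid0)\,dy',\qquad \kappa=1,2.$$
Thus $T_1$ is the conditional survival function, $T_2$ is the conditional stop-loss function, and $T_2'=-T_1$.

Fix $p\in(0,1)$. The conditional VaR $v$ solves $T_1(v)=p$. By the formula of Rockafellar and Uryasev (2000), the conditional ES is
$$\mu=\Omega(v)=\min_y\Omega(y),\qquad \Omega(y)=y+T_2(y)/p. \tag{2}$$

Let $I$ be a known compact interval of positive length containing $v$. Let $\ell$ be an integer with $1\le s\le\ell$ and $0\le r\le\ell$, and set
$$\eta=\frac1{2(\ell+d)},\qquad N=\frac{\ell+3}{\eta}.$$

In the covariate direction we use local polynomial weights. Let $b(\zeta)$ be the vector of monomials in $\zeta\in\mathbb R^d$ of degree less than $N$, with first entry $1$, and let $e_1$ be the first unit vector. Define
$$\Gamma(h)=\frac1{nh^d}\sum_{t=1}^n b(X_t/h)b(X_t/h)^\top1\{|X_t|\le h\},$$
$$w_t(h)=\frac1{nh^d}\,e_1^\top\Gamma(h)^{-1}b(X_t/h)1\{|X_t|\le h\}.$$
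The weights are set to zero if $\Gamma(h)$ is singular. Otherwise they satisfy
$$\sum_tw_t(h)\Pi(X_t)=\Pi(0)\quad\text{for every polynomial $\Pi$ of degree less than }N. \tag{3}$$

In the loss direction we use a flat-top kernel (Politis and Romano, 1999). Let $K$ be a real, even Schwartz function whose Fourier transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Write $K_\delta=K(\cdot/\delta)/\delta$. An ordinary double kernel estimator of $T_\kappa(y)$ is
$$\widehat T_\kappa(y;h,\delta)=\sum_tw_t(h)\,(\rho_\kappa*K_\delta)(Y_t-y).$$

We combine a sequence of these. Let $\delta_j=2^{-j}$, and let $J$ be the largest integer with $\delta_J\ge n^{-1/(2r+d+1)}$. Set
$$\bar h=n^{-1/(2s+d)},\qquad h_j=\min\big\{\bar h\,\delta_j^{1/(2d)},\ \delta_j(\delta_J/\delta_j)^{\eta}\big\},\quad 0\le j\le J. \tag{4}$$
The *multiscale double kernel estimator* is
$$\widehat T_\kappa(y)=\widehat T_\kappa(y;h_0,\delta_0)+\sum_{j=1}^J\big\{\widehat T_\kappa(y;h_j,\delta_j)-\widehat T_\kappa(y;h_j,\delta_{j-1})\big\}. \tag{5}$$

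The $j$th difference in (5) measures detail of size $\delta_j$ in the loss distribution. Under (1), such detail varies smoothly over covariate distances smaller than $\delta_j$, so only the fine scales need narrow windows. At those scales the difference involves essentially a fraction $\delta_j$ of the losses, each contributing an amount of order $\delta_j^{\kappa-1}$. Its variance is therefore of order $\delta_j^{2\kappa-1}/(nh_j^d)$. The numerator accounts for the $2\kappa-1$ covariates that are saved.

Finally, put $\widehat\Omega(y)=y+\widehat T_2(y)/p$ and define
$$\widehat v=\text{the smallest minimizer of $\widehat\Omega$ on }I,\qquad \widehat\mu=\widehat\Omega(\widehat v). \tag{6}$$
These always exist, since $\widehat T_2$ is smooth, and $\widehat T_2'=-\widehat T_1$. Although $\widehat T_1$ need not be monotone, estimates at different levels are compatible. Indeed, $p\widehat\mu_p=\min_{y\in I}\{py+\widehat T_2(y)\}$ is concave in $p$ with supergradient $\widehat v_p$. Hence $\widehat v_p$ is nonincreasing in $p$, and $p\widehat\mu_p-p'\widehat\mu_{p'}=\int_{p'}^p\widehat v_a\,da$.

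## 3. Statistical properties

A function $G$ on a ball centred at the origin is called *$(s,\Lambda)$-smooth* if there is a polynomial $P$ of degree less than $s$, with coefficients bounded by $\Lambda$, such that
$$|G(z)-P(z)|\le\Lambda|z|^s$$
on the ball. A bound on the usual Hölder norm of order $s$ implies this property.

Fix $q>2$ and $L\ge1$, and write $|A|$ for the Lebesgue measure of a Borel set $A$. We allow the disturbance in (1) to depend smoothly on the covariates, through a conditional density $\pi$.

**Assumption A.**

A1. There are a probability space $(\mathcal U,\nu)$ and measurable functions $m$ and $\pi\ge0$ on $\mathbb B\times\mathcal U$ such that
$$\int\varphi(y)f(y\mid z)\,dy=\int\varphi(m(z,u))\,\pi(z,u)\,\nu(du)$$
for all $z\in\mathbb B$ and bounded measurable $\varphi$. Put $M(u)=m(0,u)$. For every $u$, the function $\pi(\cdot,u)$ is $(s,L)$-smooth and $m(\cdot,u)-M(u)$ is $(s,\Lambda(u))$-smooth on $\mathbb B$, where $\Lambda\ge1$ is measurable. One of the following holds:

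- (a) $\Lambda=L(1+|M|)$, $\int|M|\,d\nu\le L$, and $\nu(M\in A)\le L|A|$ for all $A$;
- (b) $r=0$, $\int(|M|+\Lambda^{N+2})\,d\nu\le L$, and $\int_{\{M\in A\}}\Lambda^{N+2}\,d\nu\le L|A|$ for all $A$.

A2. For all $z\in\mathbb B$, $f(\cdot\mid z)\le L$ and $\int|y|^qf(y\mid z)\,dy\le L$. If $r>0$, then $t\mapsto f(y+t\mid z)$ is $(r,L)$-smooth on $[-1,1]$ for all $y\in I$ and $z\in\mathbb B$.

A3. We have $v\in I$, and $f(y\mid0)\ge1/L$ for $|y-v|\le1/L$.

**Assumption B.**

B1. The $\alpha$-mixing coefficients of $\{Z_t\}$ satisfy $\alpha(t)\le Lt^{-2(q-1)/(q-2)}$.

B2. For $t\ge L$ and Borel $A\subset\mathbb B\times\mathbb R$, almost surely
$$P(Z_t\in A\mid Z_0)\le L\iint_Af(y\mid z)\,dy\,dz.$$

B3. $P(|X_t|\le h)\ge h^d/L$ for $0<h\le1$.

Let $\mathcal P(s,r,L)$ be the class of processes satisfying Assumptions A and B. Constants $C,c>0$ may change from line to line. They depend only on $d,p,q,\ell,I,L$ and $K$, and in particular not on $n$, $s$ or $r$.

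**Remark 1.** With $\pi\equiv1$, Assumption A1 is model (1) with $U_t$ independent of $X_t$. The functions $m$ and $\pi$ need not be identified and are never estimated. Alternative (a) allows ARCH-type models with unbounded innovations, and alternative (b) allows unbounded random slopes. When $r=0$, the conditional density need not be continuous in either argument.

**Remark 2.** Assumption B2 concerns only sufficiently large lags, so $X_t$ may consist of lagged losses. It implies that $X_t$ has a density $g\le L$ on $\mathbb B$. No continuity of $g$ is required. Assumption B3 holds whenever $g$ is bounded below on a cone with vertex at the origin, so boundary points and corners of the support are included.

Write
$$\beta_\kappa=\beta_\kappa(s,r)=\min\Big\{\frac s{2s+d},\frac{r+\kappa}{2r+d+1}\Big\},\qquad\varepsilon_\kappa=n^{-\beta_\kappa}.$$
We begin with the survival and stop-loss functions.

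**Theorem 1.** *Under Assumptions A and B there is an event $\mathcal E$, with $P(\mathcal E^c)\le Cn^{-1/(2d+3)}$, such that*
$$\sup_{y\in I}E\big[1_{\mathcal E}\{\widehat T_\kappa(y)-T_\kappa(y)\}^2\big]\le C\varepsilon_\kappa^2,\qquad\kappa=1,2.$$

The risk measures inherit these rates, with the same bandwidths for both.

**Theorem 2.** *Under Assumptions A and B, for every $\lambda\ge1$,*
$$P(|\widehat v-v|>\lambda\varepsilon_1)+P(|\widehat\mu-\mu|>\lambda\varepsilon_2)\le C/\lambda+Cn^{-1/(2d+3)}.$$

**Remark 3.** If $d\le2\kappa-1$, the second exponent in $\beta_\kappa$ is at least $1/2$. Hence VaR for $d=1$, and ES for $d\le3$, are estimated at the rate $n^{-s/(2s+d)}$ for every $s$, even with $r=0$. The rate approaches $n^{-1/2}$ as $s$ grows. For $s=2$ and $r=0$, the usual rate $n^{-2/(4+d)}$ is attained for ES in every dimension and for VaR when $d\le2$. No logarithm appears when the two exponents coincide.

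Next we show that the rates cannot be improved. Write $\theta_1=v$ and $\theta_2=\mu$. Let $g\le L$ be any probability density on $\mathbb B$ satisfying B3. Let $\mathcal P_g$ consist of the i.i.d. members of $\mathcal P(s,r,L)$ that have covariate density $g$ and satisfy A1(a) with $\pi\equiv1$. Let $\mathcal L_g\subset\mathcal P_g$ consist of the linear random coefficient models $Y=A+V^\top X$, with $(A,V)$ independent of $X$ and $|V|\le1$.

**Theorem 3.** *There is $L_0=L_0(d,p,q,\ell,I)$ such that, for $L\ge L_0$, $n\ge1$ and $\kappa=1,2$,*
$$\inf_{\widetilde\theta}\ \sup_{P\in\mathcal P_g}P(|\widetilde\theta-\theta_\kappa|\ge c\,\varepsilon_\kappa)\ge\frac14,$$
*where the infimum is over all estimators. The same bound holds over $\mathcal L_g$ with $\varepsilon_\kappa$ replaced by $n^{-(r+\kappa)/(2r+d+1)}$.*

**Remark 4.** Theorems 2 and 3 determine the minimax rates over $\mathcal P(s,r,L)$. When the second exponent is the smaller one, the rate does not improve even if one knows that $m$ is linear, that the observations are independent, and what the covariate density is.

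The last result of this section concerns estimators that use a single set of weights.

**Theorem 4.** *Let $L\ge L_0$, and let $y_0$ be the midpoint of $I$. Consider any estimator*
$$\widetilde T=\sum_{t=1}^nw_t\,\varphi(Y_t),$$
*where the $w_t$ are functions of $X_1,\dots,X_n$ with $\sum_tw_t=1$, and $\varphi$ is a nonrandom measurable function that may depend on $n$. Then, for $\kappa=1,2$,*
$$\sup_{P\in\mathcal L_g}\big[E\{\widetilde T-T_\kappa(y_0)\}^2\big]^{1/2}\ge c\,n^{-(r+\kappa)/(2r+2\kappa+d)}.$$

**Remark 5.** This exponent is strictly smaller than $\beta_\kappa$ whenever $s>r+\kappa$. The theorem covers Nadaraya–Watson, reweighted Nadaraya–Watson and local polynomial weights of every degree, with any kernel and any nonrandom bandwidth in the loss direction. In particular it covers the survival function estimator of Cai and Wang (2008). It concerns these linear estimators of $T_1$ and $T_2$, and makes no assertion about nonlinear procedures.

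For $r=0$ and large $s$, the exponents compare as follows. An asterisk marks a limit as $s\to\infty$.

| $d$ | $\beta_1$ | Theorem 4, $\kappa=1$ | $\beta_2$ | Theorem 4, $\kappa=2$ |
|---|---|---|---|---|
| 1 | $1/2^*$ | $1/3$ | $1/2^*$ | $2/5$ |
| 2 | $1/3$ | $1/4$ | $1/2^*$ | $1/3$ |
| 3 | $1/4$ | $1/5$ | $1/2^*$ | $2/7$ |
| 4 | $1/5$ | $1/6$ | $2/5$ | $1/4$ |

**Remark 6.** These results concern rates at a fixed point and a fixed level $p$. The degree $N$ was chosen to simplify the proofs and is far from minimal. We do not derive limit distributions or study finite-sample performance.

## 4. Bandwidth selection and examples

### 4.1. Bandwidth selection

The bandwidths (4) depend on $s$ and $r$. For a given risk measure, the method of Lepskii (1990) removes this dependence through a one-dimensional search.

Fix $\kappa$ and $n\ge3$. Let $\mathcal G$ consist of the numbers $\beta_\kappa(1,0)+k/\log n$, $k=0,1,\dots$, that do not exceed $\beta_\kappa(\ell,\ell)$. For $\beta\in\mathcal G$, define
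$$s(\beta)=\min\Big\{s'\ge1:\frac{s'}{2s'+d}\ge\beta\Big\},\qquad r(\beta)=\min\Big\{r'\ge0:\frac{r'+\kappa}{2r'+d+1}\ge\beta\Big\}.$$
Let $\widehat\theta(\beta)$ be the estimator (6) of $\theta_\kappa$, computed with $s(\beta)$ and $r(\beta)$ in place of $s$ and $r$. Let $\widehat\beta$ be the largest $\beta\in\mathcal G$ such that
$$|\widehat\theta(\beta)-\widehat\theta(\beta')|\le2(\log n)^2n^{-\beta'}\quad\text{for all }\beta'\in\mathcal G,\ \beta'\le\beta. \tag{7}$$
This rule uses $\ell$ and $I$, but not $s$, $r$, $q$ or $L$.

**Theorem 5.** *Under Assumptions A and B, with any $s\in[1,\ell]$ and $r\in[0,\ell]$,*
$$P\big\{|\widehat\theta(\widehat\beta)-\theta_\kappa|>9(\log n)^2\varepsilon_\kappa\big\}\le C/\log n.$$

### 4.2. Examples

**Example 1 (a corner in the VaR curve).** Let $d=1$ and $Y=A+VX$, with $A$, $V$ and $X$ independent. Let $V=\pm1$ with equal probabilities, and let $A$ have density $1/4$ on $[-2,0)$ and $1/2$ on $[0,1]$. For $|y|\le|z|\le1/2$,
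$$P(Y>y\mid X=z)=\tfrac12-\tfrac18|z|-\tfrac38y.$$
At $p=1/2$ the VaR curve near the origin is therefore $-|z|/3$. Assumption A holds with $r=0$ and every $s$. Under Assumption B, the VaR at the corner is estimated at the rate $n^{-1/2+\epsilon}$ for any prescribed $\epsilon>0$.

**Example 2 (a changing portfolio).** Suppose that a portfolio holds $k=d+1$ assets whose losses are independent of the current weights. Only the weights and the total loss are recorded. Let $X_t$ be the deviation of $d$ of the weights from a target portfolio. Then $Y_t=A_t+V_t^\top X_t$, where $A_t$ is the loss of the target portfolio and $V_t$ is a vector of loss differences.

Assumption A1(b) holds with $s=\ell$ if $E|A_t|<\infty$ and the function
$$y\mapsto f(y\mid0)\,E\{(1+|V_t|)^{N+2}\mid A_t=y\}$$
is bounded and integrable. Suppose that this holds for a sufficiently large $\ell$, together with A2, A3 and B for $r=0$. Then ES is estimated at the rate $n^{-1/2+\epsilon}$ for $k\le4$, and at the rate $n^{-2/k}$ for $k\ge5$. The bound of Theorem 4 for the stop-loss function is $n^{-2/(k+3)}$.

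**Example 3 (switching ARCH models).** Let $X_t=(Y_{t-1},\dots,Y_{t-d})$ and
$$Y_t=a_{k_t}(X_t)+\sigma_{k_t}(X_t)\xi_t.$$
The regime $k_t$ takes finitely many values, with probabilities that depend on the past only through $X_t$. The innovations $\xi_t$ are i.i.d., independent of the regime and the past, with a bounded density and a finite $q$th moment. Suppose that $a_k$, $\sigma_k$ and the regime probabilities have smoothness $s$, and that the $\sigma_k$ are bounded away from zero.

Take $u=(k,\xi)$. Since $|\xi|\le C(1+|M|)$, Assumptions A1(a) and A2 hold with $r=0$. The conditional density of each loss given the past is bounded, which gives B2 at lags $t>d$. Theorem 2 therefore applies to any stationary solution satisfying A3, B1 and B3.

## 5. Proofs of theorems

Put $\phi_{\kappa,0}=\rho_\kappa*K$, and for $j\ge1$ put
$$\phi_{\kappa,j}=\rho_\kappa*(K_{\delta_j}-K_{\delta_{j-1}})=\delta_j^{\kappa-1}\psi_\kappa(\cdot/\delta_j),\qquad\psi_\kappa=\rho_\kappa*(K-K_2).$$
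The Fourier transform of $K-K_2$ is supported in $\{1/2\le|\xi|\le2\}$. Its $\kappa$-fold antiderivative $\psi_\kappa$ is therefore a Schwartz function with the same Fourier support, and all moments of $\psi_\kappa$ vanish. In this notation,
$$\widehat T_\kappa(y)=\sum_{j=0}^J\sum_tw_t(h_j)\phi_{\kappa,j}(Y_t-y).$$
For fixed $\kappa$ and $y\in I$, define
$$G_j(z)=\int\phi_{\kappa,j}(y'-y)f(y'\mid z)\,dy'.$$

We use three lemmas, proved in the Appendix. The first is the only place where the structure (1) enters.

**Lemma 1.** *Let Assumption A hold.*

*(i) $|G_j(z)|\le C\delta_j^{\kappa+r}$ on $\mathbb B$ for all $j\ge0$, and $\sum_{j\ge0}G_j(0)=T_\kappa(y)$.*

*(ii) There are a constant $c_0>0$ and polynomials $\Pi_j$ of degree less than $N$ such that, for $|z|\le\min(\delta_j,c_0)$,*
$$|G_j(z)-\Pi_j(z)|\le C\big\{\delta_j^{\kappa-1}|z|^s+\delta_j^{\kappa+r}|z/\delta_j|^N\big\}.$$

**Lemma 2.** *Let B1 and B2 hold. Suppose that $\xi$ vanishes outside $\mathbb B\times\mathbb R$ and that, for some $\omega\in(0,1]$,*
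$$\iint|\xi(z,y')|^kf(y'\mid z)\,dy'\,dz\le C\omega,\qquad k=1,2,q.$$
*Then $\operatorname{Var}\{\sum_{t=1}^n\xi(Z_t)\}\le Cn\omega$.*

**Lemma 3.** *Under Assumption B there is an event $\mathcal E$, with $P(\mathcal E^c)\le Cn^{-1/(2d+3)}$, on which $\|\Gamma(h_j)^{-1}\|\le C$ and $\sum_t|w_t(h_j)|\le C$ for all $j\le J$.*

**Proof of Theorem 1.** We may assume that $\bar h\le c_0$. For the bounded range of $n$ where this fails, take $\mathcal E$ empty and enlarge $C$. Note that $h_j\le\min(\delta_j,\bar h)$.

Work on the event of Lemma 3. By Lemma 1(i), $\widehat T_\kappa(y)-T_\kappa(y)=I_1+I_2+I_3$, where
$$I_1=-\sum_{j>J}G_j(0),\qquad I_2=\sum_{j\le J}\Big\{\sum_tw_t(h_j)G_j(X_t)-G_j(0)\Big\},$$
$$I_3=\sum_{j\le J}\sum_tw_t(h_j)\{\phi_{\kappa,j}(Y_t-y)-G_j(X_t)\}.$$
Lemma 1(i) gives $|I_1|\le C\delta_J^{\kappa+r}$.

For $I_2$, use (3) and Lemma 1(ii), noting that $\Pi_j(0)=G_j(0)$. Since $\eta N=\ell+3\ge\kappa+r+1$,
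$$|I_2|\le C\sum_{j\le J}\Big\{\bar h^s\delta_j^{s/(2d)}+\delta_j^{\kappa+r}(\delta_J/\delta_j)^{\kappa+r+1}\Big\}\le C(\bar h^s+\delta_J^{\kappa+r}).$$
Hence $|I_1|+|I_2|\le C\varepsilon_\kappa$.

The $j$th term of $I_3$ equals $\delta_j^{\kappa-1}(nh_j^d)^{-1}e_1^\top\Gamma(h_j)^{-1}\sum_t\xi_j(Z_t)$, where
$$\xi_j(z,y')=b(z/h_j)1\{|z|\le h_j\}\,\delta_j^{1-\kappa}\{\phi_{\kappa,j}(y'-y)-G_j(z)\}.$$
Each coordinate of $\xi_j(Z_t)$ has mean zero and satisfies the condition of Lemma 2 with $\omega=h_j^d\delta_j$. For $j\ge1$ this follows from Jensen's inequality and
$$\int|\psi_\kappa((y'-y)/\delta_j)|^kf(y'\mid z)\,dy'\le C\delta_j.$$
For $j=0$ it follows from $|\phi_{\kappa,0}(t)|\le C(1+|t|)$ and the moment bound in A2. Minkowski's inequality and (4) now give
$$\begin{aligned}\{E(1_{\mathcal E}I_3^2)\}^{1/2}&\le C\sum_{j\le J}\delta_j^{\kappa-1/2}(nh_j^d)^{-1/2}\\&\le C(n\bar h^d)^{-1/2}\sum_{j\le J}\delta_j^{\kappa-3/4}+Cn^{-1/2}\sum_{j\le J}\delta_j^{\kappa-(d+1)/2}(\delta_j/\delta_J)^{\eta d/2}.\end{aligned}$$
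The first term is at most $C\bar h^s$. For the second term there are two cases.

If $d\ge2\kappa$, then $\kappa-(d+1)/2+\eta d/2\le-1/4$, and the summand $j=J$ dominates. Since $n^{-1/2}\le\delta_J^{r+(d+1)/2}$, the term is at most
$$Cn^{-1/2}\delta_J^{\kappa-(d+1)/2}\le C\delta_J^{\kappa+r}.$$

If $d\le2\kappa-1$, then $\kappa-(d+1)/2\ge0$. Since $\delta_J^{-d}\le n$ and $\eta\le d/(2s+d)$, the term is at most
$$Cn^{-1/2}\delta_J^{-\eta d/2}\le Cn^{-1/2+\eta/2}\le Cn^{-s/(2s+d)}.$$
In both cases it is at most $C\varepsilon_\kappa$. $\square$

**Proof of Theorem 2.** By A3, the monotonicity of $T_1$ and the compactness of $I$, we have $|T_1(y)-p|\ge c|y-v|$ on $I$. Since $\Omega'=1-T_1/p$, it follows that $\Omega(y)-\Omega(v)\ge c(y-v)^2$ on $I$. Define
$$W(a)=p^{-1}\int_{I\cap[v-a,v+a]}|\widehat T_1(y)-T_1(y)|\,dy.$$
Theorem 1 and the Cauchy–Schwarz inequality give $E\{1_{\mathcal E}W(a)^2\}\le Ca^2\varepsilon_1^2$. Because $(\widehat\Omega-\Omega)'=-(\widehat T_1-T_1)/p$,
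$$0\ge\widehat\Omega(\widehat v)-\widehat\Omega(v)\ge c(\widehat v-v)^2-W(|\widehat v-v|). \tag{8}$$

If $2^ka<|\widehat v-v|\le2^{k+1}a$, then (8) forces $W(2^{k+1}a)\ge c4^ka^2$. Applying Markov's inequality and summing over $k\ge0$ yields
$$P(\mathcal E,\ |\widehat v-v|>a)\le C\varepsilon_1^2/a^2. \tag{9}$$
Taking $a=\lambda\varepsilon_1$ proves the assertion for VaR.

Inequality (8) also shows that
$$|\widehat\mu-\mu|\le p^{-1}|\widehat T_2(v)-T_2(v)|+W(|\widehat v-v|).$$
By (9) with $a=\lambda^{1/2}\varepsilon_1$, and Markov's inequality for $W(a)$,
$$P\{\mathcal E,\ W(|\widehat v-v|)>\lambda\varepsilon_1^2/2\}\le C/\lambda.$$
Now $\varepsilon_1^2\le\varepsilon_2$, because $2(r+1)\ge r+2$. Theorem 1 controls $\widehat T_2(v)-T_2(v)$, and the assertion for ES follows. $\square$

**Proof of Theorem 3.** We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two laws of the sample have Kullback–Leibler divergence at most $1/2$, and their parameters differ by at least $2a$, then every estimator errs by at least $a$ with probability at least $1/4$ under one of them.

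Let $f_0$ be the normal density with unit variance whose upper $p$-quantile is the midpoint $y_0$ of $I$. Below, $\gamma>0$ is a sufficiently small constant.

*First pair.* Let $\chi$ be a smooth function supported in $\mathbb B$, with $0\le\chi\le1$ and $\chi(\zeta)=1$ for $|\zeta|\le1/2$. Let $A$ have density $f_0$, and compare
$$Y=A\qquad\text{with}\qquad Y=A+\gamma\bar h^s\chi(X/\bar h).$$
Since $\bar h^s|\chi(z/\bar h)-1|\le2^s|z|^s$, both models belong to $\mathcal P_g$ when $L_0$ is large. The divergence is at most $C\gamma^2n\bar h^{2s+d}=C\gamma^2$. Both risk measures differ by $\gamma\bar h^s$. This gives the bound $n^{-s/(2s+d)}$.

*Second pair.* Put $D=d+3$. Choose $\Psi\in C_c^\infty(-1,1)$ with $\Psi^{(D-1)}(0)\ne0$ and $\Psi^{(D-2)}(0)<0$. For $0<\delta\le1$, $|a|\le1$ and $i\in\{2,D\}$, define
$$\Delta_{a,i}(y)=\gamma\delta^r\,\Psi^{(i)}\Big(\frac{y-y_0-a}\delta\Big). \tag{10}$$
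For small $\gamma$, the functions $f_0+\Delta_{a,i}$ are densities lying between $f_0/2$ and $2f_0$. Their upper $p$-quantiles lie in $I$, and their Hölder norms of order $r$ are bounded uniformly.

Let $V$ have a smooth, rotation invariant density supported in $\mathbb B$, and let $k$ be the density of its first coordinate. For $z\ne0$, the variable $V^\top z$ has density $k_{|z|}=k(\cdot/|z|)/|z|$. Take $A$, $V$ and $X$ independent, with $A$ having density $f_0$ or $f_0+\Delta_{a,i}$. Call $Y=A$ a *flat* model and $Y=A+V^\top X$ a *sloped* model. Convolution with a probability density does not increase Hölder norms, so all these models lie in $\mathcal L_g$ when $L_0$ is large.

Compare the sloped models based on $f_0$ and $f_0+\Delta_{0,D}$. At $z=0$ the conditional law is that of $A$. Integration by parts shows that the perturbation changes $T_\kappa(y_0)$ by
$$\gamma_\kappa\delta^{r+\kappa},\qquad\text{where }\gamma_1=-\gamma\Psi^{(D-1)}(0)\ne0,\quad\gamma_2=\gamma\Psi^{(D-2)}(0)<0. \tag{11}$$
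The densities are bounded by one, so the two VaRs differ by at least $|\gamma_1|\delta^{r+1}$. Evaluating the objective in (2) at $y_0$ shows that ES decreases by at least $|\gamma_2|\delta^{r+2}/p$.

At $z\ne0$ the two conditional densities differ by $\Delta_{0,D}*k_{|z|}$. Apply Young's inequality, either directly or after moving $D$ derivatives onto $k_{|z|}$. This gives
$$\|\Delta_{0,D}*k_{|z|}\|_2^2\le C\gamma^2\delta^{2r+1}\min\{1,(\delta/|z|)^{2D}\}.$$
The difference is supported in $[y_0-2,y_0+2]$, where $f_0*k_{|z|}\ge c$. Bounding the Kullback–Leibler divergence of one observation by its $\chi^2$ divergence, we find that the divergence of the samples is at most
$$Cn\gamma^2\delta^{2r+1}\int\min\{1,(\delta/|z|)^{2D}\}\,dz\le Cn\gamma^2\delta^{2r+d+1}.$$
Take $\delta=n^{-1/(2r+d+1)}$ and $\gamma$ small. This gives the bound $n^{-(r+\kappa)/(2r+d+1)}$ over $\mathcal L_g$. The larger of the two bounds is $\varepsilon_\kappa$. $\square$

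**Proof of Theorem 4.** Let $R$ be the supremum in the statement, and use the models built from (10). We have $R>0$, because the flat models are mutually absolutely continuous and do not all have the same $T_\kappa(y_0)$. We may assume that $R<|\gamma_\kappa|/4$, since otherwise the bound is immediate.

In a flat model, $E\widetilde T=E\varphi(A)$. Compare $f_0$ with $f_0+\Delta_{0,D}$ for $\delta=1$. By (11),
$$\Big|\int\varphi\,\Delta_{0,D}\Big|\ge|\gamma_\kappa|-2R\ge|\gamma_\kappa|/2.$$
Since $\int\Delta_{0,D}=0$ and $|\Delta_{0,D}|\le f_0$, the variance of $\varphi(A)$ under $f_0$ is at least $\gamma_\kappa^2/4$. Conditioning on the covariates in that model gives
$$E\sum_tw_t^2\le CR^2. \tag{12}$$

Now choose $\delta\in(0,1)$ by $|\gamma_\kappa|\delta^{r+\kappa}=4R$. Each perturbation (10) changes $T_\kappa(y_0)$ by at most $C\delta^{r+\kappa}$, because $i\ge2$. The flat models therefore give
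$$\Big|\int\varphi\,\Delta_{a,i}\Big|\le2R+C\delta^{r+\kappa}\le C\delta^{r+\kappa},\qquad|a|\le1,\ i\in\{2,D\}. \tag{13}$$

Between the sloped models based on $f_0$ and $f_0+\Delta_{0,D}$, the conditional mean of $\varphi(Y)$ at $z\neq0$ changes by
$$B(z)=\int\Big(\int\varphi\,\Delta_{a,D}\Big)k_{|z|}(a)\,da=\delta^{d+1}\int\Big(\int\varphi\,\Delta_{a,2}\Big)k_{|z|}^{(d+1)}(a)\,da.$$
By (13), $|B(z)|\le C\delta^{r+\kappa}\min\{1,(\delta/|z|)^{d+1}\}$.

By (11), the two expectations of $\widetilde T$ must differ by at least $|\gamma_\kappa|\delta^{r+\kappa}-2R=|\gamma_\kappa|\delta^{r+\kappa}/2$. The Cauchy–Schwarz inequality and (12) give
$$\tfrac12|\gamma_\kappa|\delta^{r+\kappa}\le\Big|E\sum_tw_tB(X_t)\Big|\le CR\,\delta^{r+\kappa}(n\delta^d)^{1/2}.$$
Hence $R^2n\delta^d\ge c$. Since $\delta\le CR^{1/(r+\kappa)}$, we obtain $R^{2+d/(r+\kappa)}\ge c/n$, which is the assertion. $\square$

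**Proof of Theorem 5.** The function $\beta_\kappa(s,r)$ is nondecreasing in both arguments. Indeed, its second exponent is increasing in $r$ when $d\ge2\kappa$, and never binds otherwise. Let $\beta^*$ be the largest element of $\mathcal G$ not exceeding $\beta_\kappa(s,r)$. Then $n^{-\beta^*}\le3\varepsilon_\kappa$.

For $\beta\le\beta^*$ we have $s(\beta)\le s$, $r(\beta)\le r$ and $\beta_\kappa(s(\beta),r(\beta))\ge\beta$. Truncating the polynomials in A1 and A2 shows that
$$\mathcal P(s,r,L)\subset\mathcal P(s(\beta),r(\beta),CL).$$
Apply Theorem 2 with $\lambda=(\log n)^2$, and sum over at most $1+\log n$ grid points. With probability at least $1-C/\log n$,
$$|\widehat\theta(\beta)-\theta_\kappa|\le(\log n)^2n^{-\beta}\quad\text{for all }\beta\in\mathcal G,\ \beta\le\beta^*.$$
On this event $\beta^*$ satisfies (7), so $\widehat\beta\ge\beta^*$. Applying (7) to the pair $(\widehat\beta,\beta^*)$ gives
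$$|\widehat\theta(\widehat\beta)-\theta_\kappa|\le3(\log n)^2n^{-\beta^*}\le9(\log n)^2\varepsilon_\kappa.\qquad\square$$

## Appendix. Proofs of lemmas

On a ball of radius at most one, the product of an $(s,\Lambda_1)$-smooth function and an $(s,\Lambda_2)$-smooth function is $(s,C\Lambda_1\Lambda_2)$-smooth. The $\nu$-integral of $(s,\Lambda(u))$-smooth functions is $(s,\int\Lambda\,d\nu)$-smooth. We also use the inequality
$$(1+|\tau'|)^{-2}\le(1+|\tau-\tau'|)^2(1+|\tau|)^{-2}. \tag{A.1}$$

**Proof of Lemma 1.** Write $\delta=\delta_j$.

(i) The bound for $j=0$ follows from the moment condition in A2. For $j\ge1$,
$$G_j(z)=\delta^\kappa\int\psi_\kappa(t)f(y+\delta t\mid z)\,dt.$$
If $r=0$, use $f\le L$. If $r>0$, then A2 and the boundedness of $f$ show that $f(y+t\mid z)$ differs from a polynomial in $t$ by at most $C|t|^r$ on all of $\mathbb R$. The bound follows because the moments of $\psi_\kappa$ vanish. Finally,
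$$\sum_{j\le k}G_j(0)=\int K_{\delta_k}(t)T_\kappa(y+t)\,dt\longrightarrow T_\kappa(y),$$
because $T_\kappa$ is Lipschitz.

(ii) Let $\Phi=\psi_\kappa$ if $j\ge1$, and $\Phi=\phi_{\kappa,0}$ if $j=0$. In the latter case $|\Phi(t)|\le C(1+|t|)$, $\Phi'$ is bounded, and $\Phi''$ is a Schwartz function. Put
$$\tau=\{M(u)-y\}/\delta,\qquad F_u(z)=m(z,u)-M(u).$$
By A1,
$$G(z):=\delta^{1-\kappa}G_j(z)=\int\Phi(\tau+F_u(z)/\delta)\,\pi(z,u)\,\nu(du).$$
We must approximate $G$ by a polynomial of degree less than $N$, with error at most
$$C\{|z|^s+\delta^{1+r}|z/\delta|^N\}. \tag{A.2}$$

Let $P_u$ and $R_u$ be the approximating polynomials of $F_u$ and $\pi(\cdot,u)$. Since $F_u(0)=0$ and $s\ge1$,
$$|F_u(z)|+|P_u(z)|\le C\Lambda|z|\quad\text{on }\mathbb B.$$
For every $k\ge1$, Taylor's formula gives
$$\Phi(\tau+F_u/\delta)=\sum_{i<k}\frac{\Phi^{(i)}(\tau)}{i!}(F_u/\delta)^i+\frac{\Phi^{(k)}(\tau')}{k!}(F_u/\delta)^k, \tag{A.3}$$
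with $\tau'$ between $\tau$ and $\tau+F_u/\delta$. Steps 1–3 treat alternative A1(a), and Step 4 treats A1(b).

*Step 1: distant curves and the coarsest scale.* Call $u$ *far* if $|M(u)|\ge2\max_{y'\in I}|y'|+2$, and *near* otherwise. Split $G=G^{\rm far}+G^{\rm near}$ accordingly. Choose $c_0\le1$ so small that $|F_u(z)|\le|M|/4$ for all far $u$ and $|z|\le c_0$. For such $u$ and $z$, every $\tau'$ between $\tau$ and $\tau+F_u/\delta$ satisfies
$$|M|/(4\delta)\le|\tau'|\le2|M|/\delta.$$
Since $\Lambda\le2L|M|$, the properties of $\Phi$ imply
$$|\Phi^{(i)}(\tau')|(\Lambda/\delta)^i\le C(1+|M|),\qquad0\le i\le\ell. \tag{A.4}$$
When $j=0$, (A.4) also holds for near $u$, because then $\delta=1$ and both $\Lambda$ and $\tau'$ are bounded.

The functions $\pi(\cdot,u)(F_u/\Lambda)^i$ are $(s,C)$-smooth. Whenever (A.4) holds, formula (A.3) with $k=\ell$ thus shows that the integrand of $G$ is $(s,C(1+|M|))$-smooth on $\{|z|\le c_0\}$. Integration proves (A.2) for $j=0$. For $j\ge1$, it and the rapid decay of $\Phi$ show that, on $\{|z|\le c_0\}$,
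$$G^{\rm far}\text{ is $(s,C)$-smooth}\qquad\text{and}\qquad|G^{\rm far}|\le C\delta^{1+r}. \tag{A.5}$$

*Step 2: a band-limited approximation.* Let $j\ge1$. For near $u$ we have $\Lambda\le C$. Write $P_u(z)=a_u^\top z+Q_u(z)$, where $Q_u$ contains the terms of degree at least two. Either part may be zero. For $\zeta\in\mathbb R^d$, define
$$H(\zeta)=\int_{\rm near}R_u(\delta\zeta)\sum_{i<\ell}\frac{\Phi^{(i)}(\tau+a_u^\top\zeta)}{i!}\Big\{\frac{Q_u(\delta\zeta)}\delta\Big\}^i\,\nu(du).$$
We claim that, for $z=\delta\zeta\in\mathbb B$,
$$|G^{\rm near}(z)-H(\zeta)|\le C|z|^s(1+|\zeta|)^{\ell+2}. \tag{A.6}$$
The function $H$ is obtained from $G^{\rm near}$ by three replacements.

First, replace $\pi(z,u)$ by $R_u(z)$. This costs at most $C|z|^s$.

Second, replace $F_u$ by $P_u$ inside $\Phi$. Both arguments of $\Phi$ are within $C|\zeta|$ of $\tau$. By the mean value theorem and (A.1), the cost is at most
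$$C\frac{|z|^s}\delta(1+|\zeta|)^2\int(1+|\tau|)^{-2}\,d\nu\le C|z|^s(1+|\zeta|)^2.$$
Here the bounded density of $M$ makes the integral at most $2L\delta$, which cancels the factor $1/\delta$.

Third, expand $\Phi(\tau+a_u^\top\zeta+Q_u(z)/\delta)$ in powers of $Q_u(z)/\delta$. Since $|Q_u(z)|/\delta\le C|z||\zeta|$, the remainder of order $\ell$ is at most $C|z|^s|\zeta|^\ell$. This proves (A.6).

*Step 3: derivatives of $H$.* For $|\delta\zeta|\le c_0$, part (i), (A.5) and (A.6) give
$$|H(\zeta)|\le C(\delta^{1+r}+\delta^s)(1+|\zeta|)^C. \tag{A.7}$$
For all $\zeta$, the definition of $H$ gives $|H(\zeta)|\le C(1+|\zeta|)^C$, uniformly in $\delta\le1$. When $|\delta\zeta|>c_0$ we have $1\le(\delta|\zeta|/c_0)^s$. Hence (A.7) holds on all of $\mathbb R^d$ after enlarging $C$.

Each summand in the integrand of $H$ is a polynomial in $\zeta$ multiplied by $\Phi^{(i)}(\tau+a_u^\top\zeta)$. Its distributional Fourier transform is supported in $\{\xi a_u:|\xi|\le2\}$. All these sets lie in one fixed ball, since $|a_u|\le C$.

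Let $\Theta$ be a fixed Schwartz function on $\mathbb R^d$ whose Fourier transform equals one on a neighbourhood of that ball. Convolution with $\Theta$ leaves each summand unchanged. The summands have uniformly polynomial growth, so Fubini's theorem gives $H=H*\Theta$. Differentiating $\Theta$ and using (A.7), we obtain
$$\sup_{|\zeta|\le1}|\partial^\sigma H(\zeta)|\le C(\delta^{1+r}+\delta^s)\quad\text{for every multi-index $\sigma$ of order }N.$$

Therefore, for $|z|\le\delta$, the function $H(z/\delta)$ differs from a polynomial of degree less than $N$ by at most
$$C(\delta^{1+r}+\delta^s)|z/\delta|^N\le C\{\delta^{1+r}|z/\delta|^N+|z|^s\},$$
where we used $N\ge s$. Together with (A.5) and (A.6), this proves (A.2) under A1(a).

*Step 4: alternative A1(b).* Here $r=0$. Let $j\ge1$ and $|z|\le\delta$, and apply (A.3) with $k=N$. By A1(b),
$$\int\Lambda^{N+2}(1+|\tau|)^{-2}\,d\nu\le C\delta.$$
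Since $|\tau'-\tau|\le C\Lambda$, inequality (A.1) bounds the integrated remainder by $C\delta|z/\delta|^N$.

For $1\le i<N$, the function $\pi(\cdot,u)F_u^i$ differs from the part of $R_uP_u^i$ of degree less than $N$ by at most $C\Lambda^i(|z|^{s+i-1}+|z|^N)$. After multiplication by $\delta^{-i}\Phi^{(i)}(\tau)$ and integration, this error is at most
$$C\delta^{1-i}(|z|^{s+i-1}+|z|^N)\le C\{|z|^s+\delta|z/\delta|^N\}.$$
The term $i=0$ contributes an error of at most $C|z|^s$. This proves (A.2) for $j\ge1$.

For $j=0$ the same computation applies with $\delta=1$. In that case use $|\Phi(\tau)|\le C(1+|M|)$, the boundedness of $\Phi^{(i)}$ for $i\ge1$, and $\int(|M|+\Lambda^N)\,d\nu\le L$. $\square$

**Proof of Lemma 2.** Write $\xi_t=\xi(Z_t)$. By B2 and stationarity, $E|\xi_t|^k\le C\omega$ for $k=1,2,q$. Hence every covariance is at most $C\omega$ in absolute value. For $t\ge L$, Assumption B2 also gives $|\operatorname{Cov}(\xi_0,\xi_t)|\le C\omega^2$. For all $t\ge1$, the inequality of Davydov (1968) and B1 give
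$$|\operatorname{Cov}(\xi_0,\xi_t)|\le C\alpha(t)^{1-2/q}(E|\xi_0|^q)^{2/q}\le C\omega^{2/q}t^{-(2-2/q)}.$$
Use the first bound for $t<L$, the second for $L\le t\le1/\omega$, and the third for the remaining lags. Each range contributes at most $C\omega$ to the sum of the absolute covariances. $\square$

**Proof of Lemma 3.** For $h\le1$,
$$E\Gamma(h)=\int_{\mathbb B}b(\zeta)b(\zeta)^\top g(h\zeta)\,d\zeta,$$
where $g\le L$ and $\int_{\mathbb B}g(h\zeta)\,d\zeta\ge1/L$.

The zero set of a nonzero polynomial has measure zero. By compactness of the unit sphere, there is $c>0$ such that
$$|\{\zeta\in\mathbb B:|a^\top b(\zeta)|\le c\}|\le1/(2L^2)$$
for every unit vector $a$. The smallest eigenvalue of $E\Gamma(h)$ is therefore at least $c^2/(2L)$. Also $\|E\Gamma(h)\|\le C$.

By Lemma 2 with $\omega=h^d$, each entry of $\Gamma(h)$ has variance at most $C/(nh^d)$. We have $\delta_J\ge n^{-1/(d+1)}$ and $n\bar h^d\ge n^{2/(d+2)}\ge n^{1/(d+1)}$. Hence
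$$nh_j^d\ge\min\{n\bar h^d\delta_J^{1/2},\,n\delta_J^d\}\ge n^{1/(2d+2)}.$$

Let $\mathcal E$ be the event that $\|\Gamma(h_j)-E\Gamma(h_j)\|\le c^2/(4L)$ for all $j\le J$. Chebyshev's inequality gives
$$P(\mathcal E^c)\le C(J+1)n^{-1/(2d+2)}\le Cn^{-1/(2d+3)}.$$
On $\mathcal E$ we have $\|\Gamma(h_j)^{-1}\|\le C$ and
$$\sum_t|w_t(h_j)|\le C\|\Gamma(h_j)^{-1}\|\,e_1^\top\Gamma(h_j)e_1\le C.\qquad\square$$

## References

Artzner, P., Delbaen, F., Eber, J.M., Heath, D., 1999. Coherent measures of risk. Mathematical Finance 9, 203–228.

Beran, R., Feuerverger, A., Hall, P., 1996. On nonparametric estimation of intercept and slope distributions in random coefficient regression. Annals of Statistics 24, 2569–2592.

Cai, Z., 2002. Regression quantiles for time series. Econometric Theory 18, 169–192.

Cai, Z., Wang, X., 2008. Nonparametric estimation of conditional VaR and expected shortfall. Journal of Econometrics 147, 120–130.

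Chaudhuri, P., 1991. Nonparametric estimates of regression quantiles and their local Bahadur representation. Annals of Statistics 19, 760–777.

Chen, S.X., 2008. Nonparametric estimation of expected shortfall. Journal of Financial Econometrics 6, 87–107.

Davydov, Yu.A., 1968. Convergence of distributions generated by stationary stochastic processes. Theory of Probability and Its Applications 13, 691–696.

Fan, J., Yao, Q., Tong, H., 1996. Estimation of conditional densities and sensitivity measures in nonlinear dynamical systems. Biometrika 83, 189–206.

Giles, M.B., 2008. Multilevel Monte Carlo path simulation. Operations Research 56, 607–617.

Hall, P., Wolff, R.C.L., Yao, Q., 1999. Methods for estimating a conditional distribution function. Journal of the American Statistical Association 94, 154–163.

Hoderlein, S., Klemelä, J., Mammen, E., 2010. Analyzing the random coefficient model nonparametrically. Econometric Theory 26, 804–837.

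Hoderlein, S., Mammen, E., 2007. Identification of marginal effects in nonseparable models without monotonicity. Econometrica 75, 1513–1518.

Kato, K., 2012. Weighted Nadaraya–Watson estimation of conditional expected shortfall. Journal of Financial Econometrics 10, 265–291.

Kunkel, L., Trabs, M., Gneiting, T., 2026. Minimax theory for distributional regression under a general class of multivariate scoring rules. arXiv:2612.00385.

Lepskii, O.V., 1990. On a problem of adaptive estimation in Gaussian white noise. Theory of Probability and Its Applications 35, 454–466.

Matzkin, R.L., 2003. Nonparametric estimation of nonadditive random functions. Econometrica 71, 1339–1375.

Olma, T., 2021. Nonparametric estimation of truncated conditional expectation functions. arXiv:2109.06150.

Politis, D.N., Romano, J.P., 1999. Multivariate density estimation with general flat-top kernels of infinite order. Journal of Multivariate Analysis 68, 1–25.

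Rattey, P.A., Lindgren, A.G., 1981. Sampling the 2-D Radon transform. IEEE Transactions on Acoustics, Speech, and Signal Processing 29, 994–1002.

Rockafellar, R.T., Uryasev, S., 2000. Optimization of conditional value-at-risk. Journal of Risk 2, 21–41.

Scaillet, O., 2005. Nonparametric estimation of conditional expected shortfall. Insurance and Risk Management Journal 74, 639–660.

Schmidt-Hieber, J., Zamolodtchikov, P., 2024. Generative modelling via quantile regression. arXiv:2409.04231.

Stone, C.J., 1980. Optimal rates of convergence for nonparametric estimators. Annals of Statistics 8, 1348–1360.

Tang, R., Yang, Y., 2025. Minimax optimal rates for regression on manifolds and distributions. arXiv:2506.07504.

Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

Yu, K., Jones, M.C., 1998. Local linear quantile regression. Journal of the American Statistical Association 93, 228–237.
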